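# How bad can a stationary point be in heat-conduction topology optimization on a square?

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for the adaptive trust-region method of Antil, Baraldi, Khandelwal and Kouri guarantees stationarity. We determine what this guarantee is worth in their heat-conduction model: a uniformly heated unit square with a cubic material law, a Helmholtz filter with parameter $r\le1$, volume fraction $v_0$, and conductivities between $\delta^3\le 1/8$ and $1$. Let $R=(\delta^3+v_0)/(\delta^3+v_0^3)$. If one side is cooled, $v_0\le1/2$ and $r\le v_0^4$, we construct stationary points that miss the global minimum by any prescribed factor between $1$ and $R$, up to absolute constants. Conversely, if any nonempty union of sides is cooled, no stationary point misses it by more than a constant times $R$. The converse holds for all $r$, $v_0$ and $\delta$ when $\delta$ is a lower bound on the density. When $\delta^3$ is added to the conductivity, as in their paper, it requires $\delta\le c_0rv_0$, with $c_0$ an absolute constant, or $\delta\ge v_0$. For that law we also show that no stopping tolerance independent of $r$ and $\delta$ preserves the bound.

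**Mathematics Subject Classification.** 49K20, 49Q10, 74P05, 90C26

## 1 Introduction

The subject of this paper is the design problem

$$
C_*=\min_{z\in\mathcal A}\ C(z),\qquad C(z)=\int_\Omega u,\qquad \mathcal A=\Big\{z\in L^2(\Omega): 0\le z\le1,\ \int_\Omega z=v_0\Big\}, \tag{1}
$$

where $\Omega=(0,1)^2$. The filtered density $\rho=\mathbb Fz$ solves $-r\Delta\rho+\rho=z$ with homogeneous Neumann conditions [4]. The temperature solves $-\operatorname{div}(K(\rho)\nabla u)=1$, with $u=0$ on a set $\Gamma_D\subset\partial\Omega$ and zero flux elsewhere. We allow both common forms of the cubic solid isotropic material with penalization (SIMP) law:

$$
K(\rho)=\delta^3+(1-\delta^3)\rho^3\quad\text{(additive)},\qquad K(\rho)=(\delta+(1-\delta)\rho)^3\quad\text{(shifted)}. \tag{2}
$$

With the additive law, (1) is the topology optimization model of Antil, Baraldi, Khandelwal and Kouri [1, Section 5.3], after normalizing the source and the largest conductivity. The shifted law is the pure cubic law for a density confined to $[\delta,1]$, as in [3]. The laws agree when $\delta=0$.

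Problem (1) is nonconvex, and the theory of algorithms for it is local. The method of [1], which builds on [2], drives a stationarity measure to zero. The analysis in [5] concerns another first-order method, and [6] treats finite-element approximation of isolated local minimizers. Computations show that topology optimization problems have multiple solutions [7], and that the familiar tree-shaped heat conductors are outperformed by lamellar ones [8]. Convex relaxations can certify a computed design on a given instance of some design problems [9, 10]. We know of no earlier bound on the optimality ratio of *all* stationary points of (1) that is uniform in the filter radius and the contrast. Without a filter there is none for the additive law: since $K'(0)=0$, every admissible design with values in $\{0,1\}$ satisfies the first-order condition.

With the filter, the answer is governed by

$$
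R=\frac{\delta^3+v_0}{\delta^3+v_0^3}\le v_0^{-2}.
$$

For $0<r\le1$ and $0\le\delta\le1/2$, we prove the following.

- **Upper bound (Theorem 1).** If $\Gamma_D$ is a union of sides, every stationary point has $C(z)=O(R)\,C_*$. For the additive law we assume $\delta\le c_0rv_0$ or $\delta\ge v_0$.
- **Matching examples (Theorem 2).** If $\Gamma_D$ is one side, $v_0\le1/2$ and $r\le v_0^4$, then for either law every ratio in $[1,R]$ occurs at a stationary point, up to absolute constants.
- **Finite tolerances (Theorem 3).** For the additive law, a design can have an arbitrarily small stationarity measure and an arbitrarily large ratio, even with $v_0$ fixed and under the hypotheses of Theorem 1.

For example, when $\delta=0$ and one side is cooled, the worst ratio over all $r$ has order exactly $v_0^{-2}$. For the shifted law with $\delta>0$, the worst ratio over all $r$ and $v_0$ has order $\delta^{-2}$, the two-thirds power of the contrast.

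The upper bound has the order of the compliance of the uniform design, so it is automatic for a descent method started there. Its content is that it holds at every stationary point, however that point was found. The proof must exclude insulated islands and winding channels of any complexity.

To do so we use a configurational stress tensor in the sense of Eshelby [11]. We test it with a weighted dilation, as in Pohozaev's identity and the monotonicity argument of Michael and Simon [12]. The main step is to show that the trace of this tensor is nonnegative up to a controlled divergence. This is a localized inequality of Kneser–Poulsen type. Aishwarya and Li [13, Theorem 1.6] prove a related global monotonicity for Gaussian kernels. For the Helmholtz kernel, which is not log-concave, we combine the Li–Yau inequality [16] with a deformation suggested by the variation of radii in the work of Csikós [14] and Bezdek and Connelly [15].

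Section 2 collects estimates for the filter, and Section 3 studies the stress tensor. Section 4 proves the upper bound and applies it to the method of [1]. Section 5 contains the examples.

## 2 Preliminary Results

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. Integrals and norms $\|\cdot\|_p$ are taken over $\Omega$ unless otherwise indicated. For a disc $B$, let $\langle f\rangle_{p,B}=(|B|^{-1}\int_B|f|^p)^{1/p}$. The filter length is $\ell=\sqrt r$. The following assumption is in force throughout.

**Assumption 1 (Problem Data).**

1. $\Gamma_D$ is a nonempty union of sides of $\Omega$. After a rotation, it contains the left side $\{0\}\times[0,1]$.
2. $0<v_0<1$, $0<r\le1$ and $0\le\delta\le1/2$.
3. $K$ is one of the laws (2).

The first condition includes the first topology example of [1], where two adjacent sides are cooled. It excludes their second example, where only part of a side is cooled. The value $\delta=0$ is permitted because $\rho>0$ on $\overline\Omega$.

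Both laws are cubic polynomials with nonnegative coefficients. On $[0,1]$ they satisfy

$$
\max\{\delta,\rho\}^3\le K\le\min\{(\delta+\rho)^3,\ \delta^3+\rho\},\qquad K'\ge\rho^2,\qquad \rho K'\le3K. \tag{3}
$$

The compliance has the usual representations

$$
C(z)=\int K|\nabla u|^2=\max_{\varphi|_{\Gamma_D}=0}\int\big(2\varphi-K|\nabla\varphi|^2\big)=\min_\sigma\int\frac{|\sigma|^2}{K}, \tag{4}
$$

where $\operatorname{div}\sigma=-1$ and $\sigma$ has zero normal component off $\Gamma_D$. Taking multiples of a fixed smooth $\varphi$, taking $\sigma=(1-x_1,0)$, and using $\int\rho=v_0$, we obtain

$$
(\delta^3+v_0)^{-1}\lesssim C(z)\le\delta^{-3}\qquad(z\in\mathcal A). \tag{5}
$$

We extend $z$ and $\rho$ to the plane by even reflection. We extend $u$ oddly across cooled sides and evenly across the others. The extensions are periodic and satisfy $-\operatorname{div}(K\nabla u)=q$, where $q=\pm1$ is constant on each unit cell. Since $u\ge0$ on $\Omega$, we have $qu=|u|$. Interior regularity gives $\rho,u\in W^{2,p}_{\rm loc}(\mathbb R^2)$ for all $p<\infty$.

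On the plane, $\mathbb F$ is convolution with the positive Bessel kernel $G$ of $1-r\Delta$. For bounded $f\ge0$ and each fixed $1\le p<\infty$,

$$
\langle\mathbb Ff\rangle_{p,B_{2\ell}(x)}+\langle f\rangle_{1,B_{2\ell}(x)}\lesssim\inf_{B_{2\ell}(x)}\mathbb Ff, \tag{6}
$$

$$
\ell|\nabla\mathbb Ff(x)|\lesssim\mathbb Ff(x)+\langle f\rangle_{3,B_\ell(x)}. \tag{7}
$$

Indeed, $G$ has a logarithmic singularity, $G\gtrsim\ell^{-2}$ on $B_{5\ell}(0)$, and $\ell|\nabla G|\lesssim G$ outside $B_\ell(0)$. Minkowski's inequality gives (6), and Hölder's inequality with $\nabla G\in L^{3/2}$ gives (7). If $0\le f\le1$ and $f$ vanishes on $B_d(x)$, the exponential decay of $G$ gives

$$
\mathbb Ff(x)+\ell|\nabla\mathbb Ff(x)|\lesssim e^{-d/(2\ell)}. \tag{8}
$$

Testing the filter equation with $f^2/\rho$ and using $z\ge0$ yields the classical ground-state inequality

$$
r\int f^2|\nabla\log\rho|^2\le2\int f^2+4r\int|\nabla f|^2. \tag{9}
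$$

It holds for Lipschitz $f$ on $\Omega$, and on the plane for compactly supported Lipschitz $f$.

The $L^2$ gradient of $C$ is $-\psi$, where

$$
w=K'(\rho)|\nabla u|^2,\qquad\psi=\mathbb Fw>0.
$$

Both functions are even across every side, and $\psi\in W^{3,p}_{\rm loc}$. The projection onto $\mathcal A$ is $\Pi y=\min\{1,(y-\vartheta)_+\}$, with the constant $\vartheta$ chosen to give the correct volume. The stationarity measure of [1] is

$$
\Psi(z,t)=t^{-1}\|\Pi(z+t\psi)-z\|_2,\qquad t>0.
$$

A design is *stationary* if $\Psi(z,t)=0$, or equivalently if $\int\psi(y-z)\le0$ for all $y\in\mathcal A$. In that case there is a multiplier $\mu\ge\min\psi>0$ such that

$$
z=1\ \text{ a.e. on }\{\psi>\mu\},\qquad z=0\ \text{ a.e. on }\{\psi<\mu\}. \tag{10}
$$

Now $\int z\psi=\int\rho w\le3C(z)$ and $\int\psi=\int w$. Hence (10) and the choice $y\equiv v_0$ give

$$
\mu\le 3C(z)/v_0,\qquad\|w\|_1\le3C(z)/v_0. \tag{11}
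$$

Finally, if $z_k\rightharpoonup z$ in $\mathcal A$, then $\rho_k\to\rho$ uniformly, $u_k\to u$ in $H^1$, and $w_k\to w$ in $L^1$. Therefore

$$
C(z_k)\to C(z),\qquad\psi_k\to\psi\ \text{ in }L^2. \tag{12}
$$

Our first result controls the sensitivity at the scale of the filter. It does not use stationarity.

**Proposition 1.** *Let $z\in\mathcal A$, $x\in\mathbb R^2$ and $m=m(x)=\inf_{B_{2\ell}(x)}\rho$. Then*

$$
\frac{rK'(m)}{K(m)^2}\lesssim\psi(x),\qquad\langle w\rangle_{3,B_\ell(x)}\lesssim\psi(x),\qquad\ell|\nabla\psi(x)|\le\Lambda\psi(x), \tag{13}
$$

*where $\Lambda\ge1$ is an absolute constant.*

*Proof.* Put $B=B_{2\ell}(x)$ and $E=\langle\nabla u\rangle_{2,B}$. On $B$ we have $K(\rho)\le K(m)(\rho/m)^3$ and $K'(\rho)\le K'(m)(\rho/m)^2$. Applying (6) to $z$ and to $w$ gives

$$
\langle K(\rho)\rangle_{2,B}\lesssim K(m),\qquad\langle K'(\rho)\rangle_{12,B}\lesssim K'(m),\qquad K'(m)E^2\lesssim\psi(x). \tag{14}
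$$

The disc $B$ contains a disc of radius $\ell/4$ on which $q$ is constant. Testing the state equation with a cutoff supported there gives

$$
\ell\lesssim\langle K(\rho)\nabla u\rangle_{1,B}\lesssim K(m)E. \tag{15}
$$

The first assertion follows from (14) and (15).

For the second, set $b=\nabla\log K(\rho)$, so that $|b|\le3|\nabla\log\rho|$. Let $y\in B_\ell(x)$ and $0<\theta<1/16$. Apply (9) to a logarithmic cutoff that equals one on $B_{2\theta\ell}(y)$ and vanishes outside $B_{\sqrt\theta\ell}(y)$. This gives

$$
\int_{B_{2\theta\ell}(y)}|b|^2\lesssim\theta+\frac1{\log(1/\theta)}.
$$

Let $\eta$ be a standard smooth cutoff supported in $B_{2\theta\ell}(y)$ and equal to one on $B_{\theta\ell}(y)$. Let $\bar u$ be the mean of $u$ on $B$, and put $f=\eta(u-\bar u)$. Then

$$
\Delta f=-b\cdot\nabla f+(u-\bar u)(b\cdot\nabla\eta+\Delta\eta)+2\nabla\eta\cdot\nabla u-\eta q/K.
$$

In the plane, $\|\nabla f\|_{L^8}\lesssim\|\Delta f\|_{L^{8/5}}$. By Hölder's inequality, the term $b\cdot\nabla f$ can be absorbed once $\theta$ is fixed as a small absolute constant. By the Sobolev–Poincaré inequality and (15), the other terms have $L^{8/5}$ norm $\lesssim\ell^{1/4}E$. A finite covering now gives $\langle\nabla u\rangle_{8,B_\ell(x)}\lesssim E$.

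Hölder's inequality and (14) yield $\langle w\rangle_{3,B_\ell(x)}\lesssim K'(m)E^2\lesssim\psi(x)$. The last assertion follows from (7). ∎

## 3 Stress Estimates

In this section $z$ is stationary. Put $\Phi(s)=(s-\mu)_+$ and define

$$
\begin{aligned}
T={}&K\big(2\nabla u\otimes\nabla u-|\nabla u|^2I\big)\\
&-r\big(\nabla\rho\otimes\nabla\psi+\nabla\psi\otimes\nabla\rho-(\nabla\rho\cdot\nabla\psi)I\big)+\big(\rho\psi-\Phi(\psi)\big)I.
\end{aligned}\tag{16}
$$

The first two terms are trace-free, so $\operatorname{tr}T=2(\rho\psi-\Phi(\psi))$. Since $\nabla\psi=0$ a.e. on $\{\psi=\mu\}$, condition (10) gives $\nabla\Phi(\psi)=z\nabla\psi$. The divergences of the three terms are therefore

$$
-2q\nabla u-w\nabla\rho,\qquad(w-\psi)\nabla\rho+(z-\rho)\nabla\psi,\qquad\psi\nabla\rho+(\rho-z)\nabla\psi.
$$

Adding them, we find

$$
\operatorname{div}(T+2|u|I)=0\quad\text{in }\mathbb R^2. \tag{17}
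$$

The boundary conditions imply $T_{12}=0$ on $\partial\Omega$. Thus every Lipschitz vector field $V$ that is tangent to $\partial\Omega$ satisfies

$$
\int T:\nabla V=2\int V\cdot\nabla u. \tag{18}
$$

Condition (10) gives no upper bound on $\psi$ inside the solid region. The conservation law (17) supplies one in $L^2$.

**Proposition 2.** *With $\gamma=1/(2\Lambda)$, every stationary point satisfies*

$$
1-\rho+\ell|\nabla\rho|\lesssim(\mu/\psi)^\gamma \tag{19}
$$

*and $\|w\|_2\lesssim\|u\|_2+\mu$.*

*Proof.* Let $d$ be the distance from $x$ to $\{\psi\le\mu\}$. Proposition 1 gives $\psi(x)\le\mu e^{\Lambda d/\ell}$. Since $1-z$ vanishes on $B_d(x)$, inequality (8) gives (19).

Put $Z=\mu^\gamma\|w\|_2^{1-\gamma}$. Because $\|\psi\|_2\le\|w\|_2$ and $|\Omega|=1$, we have $\|\mu^\gamma\psi^{1-\gamma}\|_2\le Z$. Moreover,

$$
\rho\psi-\Phi(\psi)=\min\{\psi,\mu\}-(1-\rho)\psi,\qquad r|\nabla\rho||\nabla\psi|\le\Lambda\ell|\nabla\rho|\psi.
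$$

By (19), the last two terms in (16) have $L^2$ norm $\lesssim\mu+Z$.

The tensor $\widetilde T=T+2|u|I$ is periodic, symmetric and divergence-free. Its Fourier coefficient at a frequency $k\ne0$ is therefore a multiple of $k^\perp\otimes k^\perp$, and its Frobenius norm equals the modulus of its trace. Parseval's identity gives

$$
\|\widetilde T\|_2\le\|\widetilde T\|_1+\|\operatorname{tr}\widetilde T\|_2\lesssim\|u\|_2+\mu+Z,
$$

where we used $\int K|\nabla u|^2=C(z)\le\|u\|_2$. The first term of (16) has norm $\sqrt2K|\nabla u|^2$, and $\rho w\le3K|\nabla u|^2$. Hence $\|\rho w\|_2\lesssim\|u\|_2+\mu+Z$.

By Proposition 1, $\psi$ varies by a bounded factor on each $B_\ell(x)$. Together with (13) and (19), this gives

$$
\langle(1-\rho)w\rangle_{2,B_\ell(x)}\lesssim\mu^\gamma\psi(x)^{1-\gamma}.
$$

Squaring and averaging over a period yields $\|(1-\rho)w\|_2\lesssim Z$. Thus $\|w\|_2\lesssim\|u\|_2+\mu+Z$, and Young's inequality absorbs $Z$. ∎

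The trace of $T$ is a difference of two nonnegative quantities. The next result gives it a sign when tested against slowly varying functions. Put $\chi=\mathbb F\psi$ and

$$
N=\rho\psi+\Phi(\psi)+r|\nabla\rho||\nabla\psi|+r\rho|\nabla\chi|+r\chi|\nabla\rho|.
$$

Note that $|T|\lesssim K|\nabla u|^2+N$.

**Proposition 3.** *At a stationary point, every Lipschitz $v\ge0$ on $\Omega$ satisfies*

$$
\int v\operatorname{tr}T\ge-2\int N|\nabla v|. \tag{20}
$$

*In addition, $\|N/\rho\|_2\lesssim\|w\|_2$.*

*Proof.* Let $h_\tau=e^{r\tau\Delta}w>0$ be the heat flow of $w$ on the plane. The function $h_\tau(x)e^{|x|^2/(4r\tau)}$ is the Laplace transform of a positive measure, so it is log-convex. Hence $\partial_{ii}\log h_\tau\ge-1/(2r\tau)$. By evenness, $\partial_i\log h_\tau=0$ at $x_i=0$ and $x_i=1$. Summing the inequality over $i$, and separately integrating it from each side, gives

$$
h_\tau+r\tau\Delta h_\tau\ge r\tau\frac{|\nabla h_\tau|^2}{h_\tau},\qquad r\tau|\nabla h_\tau|\le h_\tau. \tag{21}
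$$

For $s>0$, define

$$
(\alpha_s,\psi_s,\chi_s)=\int_0^\infty(\tau^{-1},1,\tau)\,e^{-\tau-s/\tau}h_\tau\,d\tau,\qquad\beta_s=\psi_s+r\Delta\chi_s.
$$

Then $\partial_s\psi_s=-\alpha_s$ and $\partial_s\beta_s=-\alpha_s-r\Delta\psi_s$. The functions $h_\tau$ and $\tau\Delta h_\tau$ are bounded uniformly in $\tau$. Thus $\psi_s\to\psi$ and $\beta_s\to\psi+r\Delta\chi=\chi$ uniformly as $s\to0$, while $\psi_s\to0$ uniformly as $s\to\infty$. From (21) and the Cauchy–Schwarz inequality in $\tau$,

$$
r|\nabla\psi_s|^2\le\alpha_s\beta_s,\qquad r|\nabla\psi_s|\le\alpha_s. \tag{22}
$$

Let $H$ be a smooth convex function that vanishes on $(-\infty,\mu]$ and has $0\le H'\le1$. Direct differentiation and (22) give

$$
\begin{aligned}
-\partial_s\big[H'(\psi_s)\beta_s-H(\psi_s)\big]
&=H''(\psi_s)\alpha_s\beta_s+rH'(\psi_s)\Delta\psi_s\\
&\ge r\Delta\big[H(\psi_s)\big].
\end{aligned}
$$

The bracket on the left vanishes for large $s$. Multiply by $v$ and integrate over $\Omega$ and $s$. Since $\psi_s$ has zero normal derivative,

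$$
\begin{aligned}
\int v\big(H'(\psi)\chi-H(\psi)\big)
&\ge-\int|\nabla v|\int_0^\infty H'(\psi_s)\,r|\nabla\psi_s|\,ds\\
&\ge-\int|\nabla v|\int_0^\infty H'(\psi_s)\alpha_s\,ds=-\int|\nabla v|H(\psi).
\end{aligned}
$$

By (10), $H'(\psi)\le z$. Letting $H\to\Phi$ uniformly, we obtain

$$
\int v\big(z\chi-\Phi(\psi)\big)\ge-\int|\nabla v|\Phi(\psi).
$$

Testing the equation for $\chi$ with $v\rho$ and the equation for $\rho$ with $v\chi$ gives

$$
\int v(\rho\psi-z\chi)=r\int\nabla v\cdot(\rho\nabla\chi-\chi\nabla\rho).
$$

These two relations prove (20).

To bound $N/\rho$, first consider $g=\Phi(\psi)/\rho$. On $\{g>0\}$ we have $z=1$, $\nabla\psi=\nabla(\rho g)$ and $\psi\ge\rho g$. Test the equation for $\psi$ with $g$, and then the equation for $\rho$ with $g^2$:

$$
\int wg=r\int\rho|\nabla g|^2+\frac r2\int\nabla\rho\cdot\nabla g^2+\int\psi g\ge\frac12\int(1-\rho)g^2+\int\rho g^2.
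$$

It follows that $\|g\|_2\le2\|w\|_2$. Next, Fourier series give

$$
\|\psi\|_2+\ell\|\nabla\psi\|_2+r\|D^2\psi\|_2+\|\chi\|_2+\ell\|\nabla\chi\|_2\lesssim\|w\|_2.
$$

This bounds the terms $\psi$ and $r|\nabla\chi|$ of $N/\rho$. The remaining two are bounded by applying (9) with $f=\ell\partial_i\psi$ and $f=\ell\chi$. ∎

We now insert two vector fields into (18). A translation produces a cool path across the square. Dilations then control the temperature on either side of that path.

**Proposition 4.** *Every stationary point satisfies*

$$
\|u\|_2^2\lesssim\int K|\nabla u|^3+\|w\|_1^{1/2}\|w\|_2.
$$

*Proof.* Let $M=\int(|T|+N)|\nabla u|>0$. Since $\rho^2|\nabla u|^2\le w$, Proposition 3 gives

$$
\int N|\nabla u|\le\|\rho\nabla u\|_2\|N/\rho\|_2\lesssim\|w\|_1^{1/2}\|w\|_2.
$$

It therefore suffices to prove $\|u\|_2\le3\sqrt M$.

Put $L=2\sqrt M$, and let $U$ be the component of $\{x\in\overline\Omega:u(x)<L\}$ containing the left side. Suppose that $U$ misses the right side. The function $\tilde u$ that equals $u$ on $U$ and $L$ elsewhere is Lipschitz. It equals $0$ on the left side and $L$ on the right side. Hence

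$$
V=L^{-1}\tilde u(L-\tilde u)\,e_1
$$

is tangent to $\partial\Omega$, and $|\nabla V|\le|\nabla u|$. Integrating along horizontal lines gives $2\int V\cdot\nabla u=L^2/3$. By (18), $L^2/3\le M$, which is a contradiction.

Thus $U$ contains a path from the left side to the right side. Consequently, no component of $\{x\in\overline\Omega:u(x)>L\}$ meets both the top and the bottom. None meets the left side.

Write $v=(u-L)_+=v^{+}+v^{-}$, where $v^+$ is the restriction of $v$ to the components that meet the top, extended by zero. Both summands are Lipschitz and nonnegative. Set

$$
X^+=x-(1,1),\qquad X^-=x-(1,0),\qquad V=v^+X^++v^-X^-.
$$

Each field $v^\pm X^\pm$ is tangent to $\partial\Omega$. Since $\operatorname{div}X^\pm=2$,

$$
2\int V\cdot\nabla u=\sum_\pm\int X^\pm\cdot\nabla(v^\pm)^2=-2\int v^2.
$$

Therefore (18) and (20) give

$$
2\int v^2=-\int v\operatorname{tr}T-\sum_\pm\int X^\pm\cdot T\nabla v^\pm\le\int\big(2N+\sqrt2|T|\big)|\nabla u|\le2M.
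$$

We conclude that $\|u\|_2\le L+\|v\|_2\le3\sqrt M$. ∎

## 4 Global Guarantee

It remains to compare $K|\nabla u|^3$ with $w^{3/2}$. The cubic law makes these quantities comparable, except that the additive law degenerates where $\rho<\delta$. For small $\delta$, stationarity rules out such regions.

**Theorem 1 (Quality of Stationary Points).** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 1 hold. If $K$ is the additive law, suppose also that $\delta\le c_0rv_0$ or $\delta\ge v_0$. Then every stationary point of (1) satisfies*

$$
C(z)\lesssim\frac1{\delta^3+v_0^3}\qquad\text{and}\qquad C(z)\lesssim R\,C_*.
$$

*Proof.* By (5), the second bound follows from the first, and the first holds when $\delta\ge v_0$. In the remaining cases we must show $C(z)\lesssim v_0^{-3}$. We claim that

$$
K(\rho)\le2K'(\rho)^{3/2}\quad\text{on }\Omega. \tag{23}
$$

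For the shifted law, and so also when $\delta=0$, this follows from $K'=3(1-\delta)K^{2/3}$.

For the additive law with $0<\delta\le c_0rv_0$, it suffices to show that $\rho\ge\delta$. The function $m$ of Proposition 1 is continuous. Averaging (6) over a period shows that $\max m\gtrsim v_0$, so $\max m>\delta$ if $c_0$ is small.

If $\min\rho<\delta$, there is then a point $x$ with $m(x)=\delta$. Some $y\in\overline{B_{2\ell}(x)}$ has $\rho(y)=\delta\le1/2$. By (19), $\psi(y)\lesssim\mu$, and by (13), $\psi(x)\lesssim\mu$. The first bound in (13), together with (11) and (5), now gives

$$
r\delta^{-4}\lesssim\mu\lesssim\delta^{-3}v_0^{-1}.
$$

Thus $\delta\gtrsim rv_0$, which is impossible for small $c_0$. This proves (23).

By (23), $\int K|\nabla u|^3\le2\int w^{3/2}\le2\|w\|_1^{1/2}\|w\|_2$. Propositions 2 and 4, with (11) and $C(z)\le\|u\|_2$, yield

$$
\|u\|_2^2\lesssim\|w\|_1^{1/2}\|w\|_2\lesssim\big(\|u\|_2/v_0\big)^{3/2}.
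$$

Hence $C(z)\le\|u\|_2\lesssim v_0^{-3}$. ∎

Under its hypotheses, including bounded proximal step lengths, [1, Theorem 1] concludes that $\liminf_k\Psi(z_k,t)=0$ for each $t>0$. In the setting of Theorem 1, *any* sequence in $\mathcal A$ with this property satisfies

$$
\liminf_{k\to\infty}C(z_k)\lesssim R\,C_*. \tag{24}
$$

To see this, pass to a subsequence with $\Psi(z_k,t)\to0$ and $z_k\rightharpoonup z$. The points $z_k^+=\Pi(z_k+t\psi_k)$ satisfy $\int(z_k-z_k^++t\psi_k)(y-z_k^+)\le0$ for all $y\in\mathcal A$. By (12), $z$ is stationary and $C(z_k)\to C(z)$. Thus stationarity becomes a global approximation guarantee, whatever the initial design and the sequence of meshes.

We have not evaluated the constants, so (24) is not a numerical certificate for the runs in [1]. For the additive law, the range $c_0rv_0<\delta<v_0$ remains open. Propositions 1–4 hold there, but our proof of (23) does not.

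## 5 Worst-Case Examples

We give two families of examples. The first shows that the factor $R$ in Theorem 1 and (24) cannot be reduced by more than a constant. The second shows that exact stationarity cannot be replaced by a fixed stopping tolerance.

### 5.1 Stationary Points at Every Level

We minimize over designs with a prescribed period, following the principle of symmetric criticality [17]. The period limits how much the material can concentrate. The comparison designs are lamellar conductors of the kind studied in [8].

**Theorem 2 (Matching Lower Bound).** *Let Assumption 1 hold with $\Gamma_D$ equal to the left side, $v_0\le1/2$ and $r\le v_0^4$. For either law and every $\lambda\in[1,R]$, there is a stationary point with*

$$
C(z)\asymp\lambda\,C_*.
$$

*Moreover, if $z_0\equiv v_0$ and $z_{k+1}=\Pi(z_k+t_k\psi_k)$ with arbitrary $t_k\ge0$, then $C(z_k)\gtrsim R\,C_*$ for every $k$.*

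*Proof.* Note that $\ell\le v_0^2\le1/4$. Let $n\ge1$ be an integer for which $P=1/(n\ell)$ lies in $[1,2/v_0]$. Let $\mathcal A_n\subset\mathcal A$ consist of the designs whose extensions are even about every line $x_2=j/n$, $j\in\mathbb Z$. By (12), $C$ has a minimizer $z$ on $\mathcal A_n$.

These reflections generate a finite group acting on $(0,1)\times(\mathbb R/2\mathbb Z)$. By uniqueness, $\rho$, $u$ and $\psi$ are invariant under it. The group average $\bar y$ of any $y\in\mathcal A$ belongs to $\mathcal A_n$, and $\int\psi(y-z)=\int\psi(\bar y-z)\le0$. Thus $z$ is stationary for (1). We will show that

$$
\min_{\mathcal A_n}C\asymp\frac1{\delta^3+v_0^3P^2}. \tag{25}
$$

For the lower bound, take any design in $\mathcal A_n$ and put

$$
\bar\rho(x_1)=\int_0^1\rho\,dx_2,\qquad k(x_1)=\int_0^1K(\rho)\,dx_2.
$$

The integral of $\rho(x_1,\cdot)$ over each interval $[j/n,(j+1)/n]$ equals $\bar\rho(x_1)/n$. Such an interval containing $x_2$ has a subinterval of length $\ell$ within distance $\ell$ of $x_2$. Hence $m(x)\le P\bar\rho(x_1)$. Also $m(x)\le\rho(x)$, so (6) gives

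$$
\langle\rho\rangle_{3,B_{2\ell}(x)}^3\lesssim P^2\bar\rho(x_1)^2\rho(x).
$$

Averaging over a period in $x_2$ and using (3), we find

$$
\frac1\ell\int_{x_1}^{x_1+\ell}k\lesssim\delta^3+P^2\bar\rho(x_1)^3.
$$

By Markov's inequality, $\bar\rho\le4v_0$ on a subset of $(0,1/2)$ of measure at least $1/4$. Restrict the maximum in (4) to functions of $x_1$, and apply Fubini's theorem and Jensen's inequality:

$$
C\ge\int_0^1\frac{(1-x_1)^2}{k(x_1)}\,dx_1\ge\frac1{16}\int_0^{1/2}\Big(\frac1\ell\int_{x_1}^{x_1+\ell}k\Big)^{-1}dx_1\gtrsim\frac1{\delta^3+v_0^3P^2}.
$$

For the upper bound, let $S=\{x_2\in(0,1):\operatorname{dist}(x_2,\tfrac2n\mathbb Z)<\ell\}$. This set occupies the fraction $1/P$ of each interval $[j/n,(j+1)/n]$. The design

$$
z=\tfrac34v_0+\tfrac14v_0P\,\mathbf 1_S(x_2)
$$

belongs to $\mathcal A_n$. It has $\rho\ge\frac34v_0$ everywhere, and (6) gives $\rho\gtrsim v_0P$ where $x_2\in S$. The flux

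$$
\sigma=\Big((1-x_1)P\,\mathbf 1_S(x_2),\ \int_0^{x_2}(P\mathbf 1_S-1)\Big)
$$

is admissible in (4), and $|\sigma_2|\le1/n=P\ell$. Since $P^4\ell^2\le16$,

$$
C(z)\lesssim\frac1{v_0^3P^2}+\frac{P^2\ell^2}{v_0^3}\lesssim\frac1{v_0^3P^2}.
$$

Together with $C(z)\le\delta^{-3}$, this proves (25).

Given $p\in[1,1/v_0]$, the choice $n=\lfloor1/(p\ell)\rfloor$ gives $P\in[p,2p]$. So there is a stationary point with compliance $\asymp(\delta^3+v_0^3p^2)^{-1}$. Taking $p=1/v_0$ and using (5) shows that $C_*\asymp(\delta^3+v_0)^{-1}$. The quotient $(\delta^3+v_0)/(\delta^3+v_0^3p^2)$ takes every value in $[1,R]$, which proves the first assertion.

For the second, take $p=1$. The set $\mathcal A_n$ contains the uniform design and is preserved by $z\mapsto\Pi(z+t\psi)$. The lower bound in (25) therefore applies to every iterate. ∎

The second assertion covers the trust-region iteration underlying [1] when it uses Cauchy steps and exact evaluations, with $t_k=0$ at rejected steps. Exact evaluations satisfy both accuracy conditions of [1], so tightening those conditions cannot remove the factor $R$. We do not claim that the points in Theorem 2 are local minimizers on $\mathcal A$. Nor do we know whether the ratio $R$ is attained when two adjacent sides are cooled.

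### 5.2 Finite Stopping Tolerances

The next example works for every $\Gamma_D$ in Assumption 1, including the geometry of the first topology example of [1].

**Theorem 3 (Failure of a Fixed Tolerance).** *Let Assumption 1 hold with the additive law, $\delta>0$ and $v_0\le1/2$. Suppose that $a=16\ell\log(1/(\ell\delta))\le1/8$. Then the slab $z=\mathbf 1_{\{x_1<v_0\}}$ satisfies*

$$
C(z)\gtrsim\delta^{-3}\qquad\text{and}\qquad t^2\Psi(z,t)^2\lesssim a+t\ell\quad\text{for all }t>0.
$$

*Proof.* Let $D=\{x\in\Omega:x_1>v_0+2a\}$. By (8), $\rho\lesssim(\ell\delta)^8$ where $x_1\ge v_0+a$, and $\mathbb F\mathbf 1_D\lesssim(\ell\delta)^8$ on the rest of $\Omega$. In particular, $K\lesssim\delta^3$ on $\{x_1>3/4\}$. Using multiples of a fixed bump function supported there in (4) gives $C(z)\gtrsim\delta^{-3}$.

By (4) and (5), $\int|\nabla u|^2\le\delta^{-6}$. Since $\rho$ and $\mathbb F\mathbf 1_D$ are at most one,

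$$
\int_D\psi=\int w\,\mathbb F\mathbf 1_D\le3\int\rho^2(\mathbb F\mathbf 1_D)|\nabla u|^2\lesssim(\ell\delta)^8\delta^{-6}\le\ell.
$$

Write $z^+=\Pi(z+t\psi)=\min\{1,(z+t\psi-\vartheta)_+\}$. Because $\psi>0$, the volume constraint forces $\vartheta\ge0$. Thus $z^+\le\min\{1,t\psi\}$ outside the slab. The two designs have equal volume, so

$$
\|z^+-z\|_2^2\le\|z^+-z\|_1=2\int_{\{x_1>v_0\}}z^+\le4a+2t\int_D\psi\lesssim a+t\ell.\qquad∎
$$

Fix $v_0$ and $t$, take $\delta=c_0rv_0$, and let $r\to0$. By Theorem 1, all stationary points stay within a fixed factor of the minimum. The slab, however, has $\Psi(z,t)=O(r^{1/4}|\log r|^{1/2})$ and $C(z)/C_*\gtrsim r^{-3}$. A stopping tolerance for $\Psi$ that preserves the guarantee along this family must therefore tend to zero with the filter radius.
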